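# Sharp Monitoring Error Bounds for Approximately Separable Systems with Many Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boyen–Koller algorithm monitors a dynamic system by keeping one marginal for each subsystem. Pfeffer stated a bound on the error in these marginals for an exactly separable system with two binary variables and one sensor. This paper proves a bound for any number of finite-valued factors, each with its own sensor, and any degree of separability. The bound is uniform in time and in the number of factors. If influences have total strength $s$, sensors have strength $\theta$, and the departure from separability is $\epsilon$, then for bounded $\theta$ and small $\epsilon\le s$ the worst-case error is of exact order $\theta s^4+\epsilon s^2$. For separable binary systems the leading constant is also optimal. The paper further shows that the two-variable bound needs a correction, and that with many sensors a condition on likelihood ratios is needed.

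## 1 Introduction

The exact belief state of a dynamic Bayesian network (DBN) is exponentially large. Boyen and Koller (BK) [1998] proposed replacing it at every step by a product of marginals over groups of variables, called factors. Their analysis, refined in [Boyen and Koller, 1999], controls the relative entropy of the whole belief state through a mixing rate and the error of a single projection.

Often only the marginals matter, and they can be far more accurate than their product. Pfeffer [2001] showed that marginals are predicted exactly when the dynamics are *separable*, that is, additive in the factors. In [Pfeffer, 2006] he introduced approximate separability, and found experimentally that it keeps the error small even when there are observations. Theorem 6.1 of that paper bounds the error for two binary variables, exact separability and a single sensor. The bound is of fourth order in the influences. Frogner and Pfeffer [2007] went on to compare criteria for choosing factors empirically.

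The closest guarantees we know for large systems are those of Rebeschini and van Handel [2015]. They bound the local error of a block filter uniformly in time and dimension, assuming bounded neighborhoods and transition densities close to a constant. In [Rebeschini and van Handel, 2014] only the interaction between sites has to be weak in this sense. The block filter projects before it conditions, as does the factored frontier (FF) algorithm of Murphy and Weiss [2001]. We will see that this can cost a second-order error even in a separable model, so no analysis of that filter can give a fourth-order bound. Rimella and Whiteley [2022] treat the complementary case of independent dynamics and coupled sensors.

Two questions remain. Does the fourth-order accuracy of BK survive when there are many factors and many sensors? And how much is lost when separability is only approximate?

In this paper we answer both. We first give a second-order bound that uses no separability. We then sharpen it to a fourth-order term plus a term governed by the departure from separability. Neither bound restricts the degree of the network. Finally, we give examples showing that both terms are necessary, and marking the limits of such bounds.

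## 2 Preliminaries

The state $X=(X_1,\dots,X_m)$ consists of $m\ge2$ factors, each with finitely many values. A superscript minus refers to the previous time point, and $X_{-i}$ means all factors except $X_i$. Given $X^-=x$, the factors are drawn independently from conditional probability distributions (CPDs) $P_i(\cdot|x)$. Each factor then independently emits a finite-valued observation $Z_i\sim O_i(\cdot|X_i)$. An unobserved factor emits a constant. We write
$$h_i(z|x)=\sum_yP_i(y|x)O_i(z|y).$$
The initial distribution is a known product distribution.

Let $\mathcal F$ denote the observations up to the current time, and $\mu$ the law of $X$ given $\mathcal F$. For a distribution $\pi$ on states, $\pi_j$ is its $j$-th marginal and $\pi P_i=\sum_x\pi(x)P_i(\cdot|x)$. We write $\pi^{(j)}$ for its conditional law of $X_j$ given $X_{-j}$. For a vector $u$ we put $\|u\|=\frac12\|u\|_1$, so that $\|p-q\|$ is total variation distance.

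**Definition 2.1:** Let $q=\bigotimes_j\hat\mu_j^-$ be the previous approximate belief, and set
$$\varphi=qP_i,\qquad \hat\pi(x)\propto q(x)\prod_{k\ne i}h_k(Z_k|x).$$
*BK* obtains $\hat\mu_i$ by conditioning $\hat\varphi=\hat\pi P_i$ on $Z_i$. *FF* obtains it by conditioning $\varphi$ on $Z_i$. ∎

For BK this is just the $i$-th marginal of the exact update of $q$. By induction the support of either approximate belief contains that of $\mu$, so both algorithms are almost surely well defined.

**Definition 2.2:** The *marginal error* at factor $i$ is $\delta_i=\|\mu_i-\hat\mu_i\|$. The *joint error* is $\|\mu-\mu_i\otimes\mu_{-i}\|$. ∎

Expectations without a subscript are taken under the true model.

## 3 Influence and approximate separability

A *first difference in $j$* of a function $f$ of the state is $f(x)-f(x')$, where $x'$ is obtained from $x$ by changing coordinate $j$. For $l\ne j$, a *second difference in $j,l$* is $f(x)-f(x')-f(x'')+f(x''')$, where $x''$ changes coordinate $l$ and $x'''$ makes both changes.

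**Definition 3.1:** The *influence* $\tau_{ij}$ is an upper bound on the norm of the first differences in $j$ of $x\mapsto P_i(\cdot|x)$. The *interaction* $\nu_{ijl}$ is an upper bound on the norm of its second differences in $j,l$. ∎

A separable CPD is a sum of terms that each depend on one factor, so its interactions can be taken to be zero. An $\alpha$-separable CPD [Pfeffer, 2006] is $\alpha$ times such a sum plus $1-\alpha$ times an arbitrary CPD. For it we can take $\nu_{ijl}\le2(1-\alpha)$, with $\nu_{ijl}=0$ unless $j$ and $l$ are both parents of $i$.

**Definition 3.2:** The *informativeness* of the sensors is $\zeta=\max_{k,y,y'}\|O_k(\cdot|y)-O_k(\cdot|y')\|$. The sensors have *strength* $\theta<\infty$ if, for all $k$ and $z$, the first and second differences of $h_k(z|\cdot)$ are bounded in absolute value by
$$\theta\tau_{kj}\min_xh_k(z|x)\qquad\text{and}\qquad\theta\nu_{kjl}\min_xh_k(z|x)$$
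respectively. ∎

If $u$ sums to zero, then $|\sum_yu(y)O_k(z|y)|$ is at most $\|u\|$ times the range of $O_k(z|\cdot)$. So if all transition probabilities are at least $p$, arbitrary sensors have strength $1/p$. If all sensor likelihood ratios are at most $\Lambda$, the sensors have strength $\Lambda-1$ under arbitrary dynamics. When a finite strength exists, $h_k(z|\cdot)$ is everywhere positive for every $z$ that can occur.

Let $\kappa=1$ if all factors are binary and $\kappa=2$ otherwise, and set $a_{ij}=\kappa\tau_{ij}$. We allow one refinement when $\kappa=2$. Each $i$ may have a single *main parent* $j$, for which we instead set $a_{ij}=1-\rho$. Here $\rho\in[0,1)$ must satisfy $P_i(y|x)\ge\rho P_i(y|x')$ whenever $x$ and $x'$ differ only at $j$. For a persistent factor, the natural main parent is the factor itself.

Let $c_{ij}=\sum_{k\ne i}\tau_{kj}$ be the influence of $j$ on factors other than $i$, and let $c=\max_{i,j}c_{ij}$. The bounds use the following quantities:
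$$
\begin{aligned}
\lambda&=\max_i\sum_ja_{ij}, & \nu&=\max_i\sum_j\sum_{l\ne j}\nu_{ijl},\\
L&=\max_i\sum_ja_{ij}c_{ij}, & M&=\max_i\sum_ja_{ij}\max_{l\ne j}c_{il},\\
C_{jl}&=\tanh\Big(\tfrac14\sum_k(\theta^2\tau_{kj}\tau_{kl}+\theta\nu_{kjl})\Big), & N&=\max_j\sum_{l\ne j}C_{jl}.
\end{aligned}
$$
Intuitively, $\lambda$ is the rate at which old errors are retained. $L$ measures dependence created by shared parents, and $M$ measures dependence inherited from distinct parents. $N$ measures dependence created by explaining away.

## 4 Why the marginals stay accurate

### 4.1 Error bound

**Theorem 4.1:** *Suppose $\lambda<1$. The following hold for every factor $i$ at every time.*

*(a) For arbitrary sensors, the expected joint error is at most $2H$, and FF has $E[\delta_i]\le H$.*

*(b) If the sensors have strength $\theta$, BK has $E[\delta_i]\le G$.*

*(c) If in addition $M<1$ and $N<1$, BK has $E[\delta_i]\le J$. Moreover, the posterior $\mu_{ik}$ of any two factors satisfies $E\|\mu_{ik}-\mu_i\otimes\mu_k\|\le S+2J$.*

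*Here*
$$
\begin{aligned}
H&=\frac{\kappa^2L}{2(1-\lambda)},\qquad G=\Big(1+\frac\theta2\Big)H,\qquad Q=\frac{\lambda N+\nu}{1-N},\\
S&=\frac{\frac12\kappa^4(L+cQ)+2LG}{1-M},\\
J&=\frac{\zeta MS+\kappa\big((5\zeta+\theta)L+Q\big)G}{1-\lambda}.
\end{aligned}
$$

The size of $J$ is easiest to see when influences are small.

**Corollary 4.2:** *Let $0\le\epsilon\le s\le\frac14$ and $0\le\theta\le4$. Consider all systems such that:*

- *every row and column sum of $(\tau_{ij})$ is at most $s$;*
- *$\nu\le\epsilon$, and $\sum_k\sum_{l\ne j}\nu_{kjl}\le\epsilon$ for every $j$;*
- *the sensors have strength $\theta$, and $\zeta\le\theta$.*

*The supremum of $E[\delta_i]$ for BK, over these systems, their factors and all times, lies between two positive absolute constants times*
$$\theta s^4+\epsilon s^2.$$

**Proof:** Use no main parents. Then $\lambda\le2s$, $c\le s$, $L,M\le2s^2$, and $N\le(\theta^2s^2+\theta\epsilon)/4\le\frac12$. Hence $G\le24s^2$ and $Q\le\theta s^2+3\epsilon\le4s$. It follows that $S=O(s^2)$ and $J=O(\theta s^4+\epsilon s^2)$. Example 5.1 gives the lower bound. ∎

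The theorem is not confined to small influences. In a separable binary system the smallest choice of influences satisfies
$$\sum_j\tau_{ij}=\max_xP_i(1|x)-\min_xP_i(1|x).$$
So (a) and (b) apply to *every* separable binary system with positive transition probabilities. For larger factors, suppose each is its own main parent with some $\rho>0$, and the off-diagonal row and column sums of $\tau$ are at most $\sigma\le\rho/4$. Taking $\tau_{ii}\le1$ gives $\lambda\le1-\rho/2$ and $L\le3\sigma$. Thus strongly persistent, weakly coupled systems are covered too.

For two binary factors,
$$L=\tau_{11}\tau_{21}+\tau_{12}\tau_{22},\qquad M=\tau_{11}\tau_{22}+\tau_{12}\tau_{21}.$$
In the separable case these are the $L$ and $M$ of [Pfeffer, 2006], and $\zeta$ is his $\lambda_Z$. Here $M\le\lambda^2$ and $N$ is a single hyperbolic tangent, so the extra conditions in (c) hold automatically. For any number of separable binary factors, the part of $J$ that involves neither $LG$ nor $Q$ is
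$$\frac{\zeta LM}{2(1-M)(1-\lambda)}.$$
This has the form of Pfeffer's bound without his factors $1-\lambda_Z^2$. Our bound can be numerically larger than his, but Example 5.3 shows that his does not hold as stated.

The idea of the proof is to compare $\hat\mu_i$ with the belief of a better informed observer, in the spirit of the cavity method of statistical physics. For (a) and (b) the observer is told the current values of all other factors. The distance to this belief obeys a closed recursion, so we never have to control the joint posterior. For (c) the observer receives only a weak signal about the other factors. Seen from one step earlier, this signal and the current observations again form a weak signal, and a second recursion closes.

### 4.2 Comparing distributions

Conditioning can increase expected total variation distance [McDonald and Yüksel, 2020; see also González *et al.*, 2026]. We avoid this loss with a norm adapted to the approximate belief. For a distribution $q$ on one factor and a vector $u$ summing to zero, let
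$$\|u\|_q=\|u\|\quad\text{if }\kappa=1,\qquad \|u\|_q=\min_{\beta\in\mathbb R}\|u-\beta q\|_1\quad\text{if }\kappa=2.$$

**Lemma 4.3:** *Let $p,q,q'$ be distributions on one factor.*

*(i) $\|u\|\le\|u\|_q\le\kappa\|u\|$.*

*(ii) $\|u\|_{q'}\le(1+2\|q-q'\|)\|u\|_q$, and $\|p-q'\|_{q'}\le\|p-q\|_q+\kappa^2\|q-q'\|$.*

*(iii) Let $p^z,q^z$ be the posteriors under a likelihood $\ell(z|\cdot)$, and let $p(z),q(z)$ be the probabilities of $z$. If $q(z)>0$ whenever $p(z)>0$, then*
$$\sum_zp(z)\|p^z-q^z\|_{q^z}\le\|p-q\|_q.$$

*(iv) Let $K(\cdot|x_j)$ be an average of $P_i(\cdot|x)$ over a fixed distribution of $x_{-j}$. Then $\|uK\|\le a_{ij}\|u\|$. Also $\|uK\|_r\le a_{ij}\|u\|_q$ for $r=qK$, and for every distribution $r$ if $j$ is not the main parent of $i$.*

**Proof:** Parts (i) and (ii) are immediate for $\kappa=1$. For $\kappa=2$, summing coordinates gives $|\beta|\le\|u-\beta q\|_1$. With the triangle inequality, this proves the lower bound in (i) and the first half of (ii). The upper bound in (i) is the choice $\beta=0$. Next, $\|p-q\|_q=\min_\beta\|p-\beta q\|_1\le1$, so the minimizer here has $|\beta|\le2$. This proves the second half of (ii).

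For (iii) with $\kappa=2$, the term for $z$ equals $\min_\beta\sum_y\ell(z|y)|p(y)-\beta q(y)|$. Use the same $\beta$ for every $z$ and sum. With $\kappa=1$ the term equals $\|p-q\|\,\ell(z|0)\ell(z|1)/q(z)$. The inequality between harmonic and arithmetic means gives
$$\frac{\ell(z|0)\ell(z|1)}{q(z)}\le q(0)\ell(z|1)+q(1)\ell(z|0),\tag{1}$$
and the right side sums to one over $z$.

For (iv), the rows of $K$ are within $\tau_{ij}$ of one another, so $\|uK\|\le\tau_{ij}\|u\|$. Together with (i), this settles every case except a main parent. For a main parent, each row of $K$ dominates $\rho\,qK$. Hence $K=\rho\,qK+(1-\rho)K'$ for a stochastic $K'$ with $qK'=qK$. Then $uK=(1-\rho)uK'$ and
$$uK-(1-\rho)\beta\,qK=(1-\rho)(u-\beta q)K'.$$
Both claims follow because $K'$ does not increase the $\ell^1$ norm. ∎

The next lemma uses the coordinate-by-coordinate comparison with a product measure that is familiar from [Marton, 1986].

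**Lemma 4.4:** *For any distribution $\pi$ and product distribution $q$ on states,*
$$
\begin{aligned}
\|(\pi-q)P_i\|&\le\sum_ja_{ij}E_\pi\|\pi^{(j)}-q_j\|,\\
\|(\pi-q)P_i\|_{qP_i}&\le\sum_ja_{ij}E_\pi\|\pi^{(j)}-q_j\|_{q_j}.
\end{aligned}
$$

**Proof:** Order the factors with the main parent of $i$, if any, first. Then
$$\pi(x)-q(x)=\sum_j\pi(x_{<j})\big(\pi(x_j|x_{<j})-q_j(x_j)\big)q(x_{>j}).$$
Apply $P_i$, and use Lemma 4.3(iv) for each $j$ and $x_{<j}$. For $j=1$ the kernel satisfies $q_1K=qP_i$, as a main parent requires. Finally, $\pi(\cdot|x_{<j})$ is a conditional expectation of $\pi^{(j)}$, so Jensen's inequality applies. ∎

We also need a standard fact. Multiplying a distribution by $e^f$ and normalizing moves it by at most $\tanh(b/4)\le b/4$, where $b=\max f-\min f$. This holds because the odds of any event change by a factor of at most $e^b$.

**Lemma 4.5:** *Suppose the sensors have strength $\theta$. In Definition 2.1, $\|\hat\varphi-\varphi\|\le\theta L/4$, and the first differences in $l$ of $\hat\pi^{(j)}$ have norm at most $C_{jl}$.*

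**Proof:** The distribution $\hat\pi^{(j)}$ is $q_j$ reweighted by $\prod_{k\ne i}h_k(Z_k|x)$. As $x_j$ varies, the logarithm of this weight has range at most $\theta c_{ij}$. So $\|\hat\pi^{(j)}-q_j\|\le\theta c_{ij}/4$, and Lemma 4.4 gives the first claim.

For the second, interpolate the four values of $h_k$ in a second difference by a bilinear function $h$ on the unit square. Then
$$|\partial_1\partial_2\log h|\le\frac{|\partial_1\partial_2h|}{h}+\frac{|\partial_1h||\partial_2h|}{h^2}\le\theta\nu_{kjl}+\theta^2\tau_{kj}\tau_{kl}.$$
Integrate and sum over $k$. This bounds the range of the logarithmic reweighting of $\hat\pi^{(j)}$ caused by changing $x_l$. ∎

### 4.3 Revealing the other factors

**Proof of Theorem 4.1(a) and (b):** For either algorithm define, at time $t$,
$$g_t=\max_iE\|\mu^{(i)}-\hat\mu_i\|_{\hat\mu_i}.$$
Then $g_0=0$. Since $\mu_i=E_\mu[\mu^{(i)}]$, we have $E[\delta_i]\le g_t$. The joint error equals $E_\mu\|\mu^{(i)}-\mu_i\|$, so its expectation is at most $2g_t$.

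Fix $i$ and $t\ge1$. Let $p_j$ be the law of $X_j^-$ given $\mathcal F^-$ and $X^-_{-j}$. Let $\pi^\circ$ be the law of $X^-$ given $\mathcal F^-$ and $X_{-i}$. Thus $\pi^{\circ(j)}$ is $p_j$ conditioned further on $X_{-i}$.

Hold $\mathcal F^-$ and $X^-_{-j}$ fixed, and let $V_\xi$ be the law of $X_{-i}$ when $X_j^-=\xi$. Any two of these laws are within $c_{ij}$. The mean of $\|\pi^{\circ(j)}-p_j\|$ is the distance from the joint law of $(X_j^-,X_{-i})$ to the product of its marginals, which is
$$\sum_\xi p_j(\xi)\Big\|V_\xi-\sum_{\xi'}p_j(\xi')V_{\xi'}\Big\|\le c_{ij}\sum_\xi p_j(\xi)(1-p_j(\xi))\le\frac{\kappa c_{ij}}2 .$$
Lemmas 4.3(i) and 4.4 now give
$$E\|\pi^\circ P_i-\varphi\|_\varphi\le\lambda g_{t-1}+\kappa^2L/2.\tag{2}$$

Given $\mathcal F^-$, $X_{-i}$ and $Z_{-i}$, the law of $X_i$ is $\pi^\circ P_i$, while $\varphi$ and $\hat\varphi$ are known. Conditioning $\pi^\circ P_i$ on $Z_i$ produces $\mu^{(i)}$. For FF, Lemma 4.3(iii) therefore gives $g_t\le\lambda g_{t-1}+\kappa^2L/2$, so $g_t\le H$. For BK we first replace $\varphi$ by $\hat\varphi$ in (2). By Lemmas 4.3(ii) and 4.5 this adds at most $\kappa^2\theta L/4$, so $g_t\le G$. ∎

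### 4.4 Sources of error

We now prove (c). A *$w$-probe for $i$* is a finite-valued variable $W$ drawn from $X_{-i}$, with fresh randomness, through a fixed CPD whose first differences all have norm at most $w$. Let
$$e_t(w)=\sup_{i,W}E\|P(X_i=\cdot\mid\mathcal F,W)-\hat\mu_i\|_{\hat\mu_i},$$
where $W$ ranges over $w$-probes for $i$ at time $t$. We show by induction that
$$e_t(w)\le J+Sw\quad\text{for all }w\ge0.\tag{3}$$
This implies (c). A constant probe gives $E[\delta_i]\le J$. The probe $W=X_k$ gives $E\|\mu_{ik}-\mu_i\otimes\mu_k\|\le e_t(1)+e_t(0)$.

We have $e_0=0$. Assume (3) at time $t-1$, and fix $i$ and a $w$-probe $W$. Let $W'=(W,Z_{-i})$, and let $\pi$ be the law of $X^-$ given $\mathcal F^-$ and $W'$. Under this conditioning $X_i$ has law $\pi P_i$. By Lemma 4.3(iii), it is enough to bound $E\|\Delta\|_{\hat\varphi}$, where $\Delta=(\pi-\hat\pi)P_i$.

First we change the norm. Since $\pi=E[\pi^\circ\mid\mathcal F^-,W']$, Jensen's inequality, (2) and Lemma 4.5 give
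$$E\|\Delta\|_\varphi\le\lambda G+\kappa^2L/2+\kappa\theta L/4\le G.$$
By Lemma 4.3(ii), therefore,
$$E\|\Delta\|_{\hat\varphi}\le E\|\Delta\|_\varphi+\theta LG/2.\tag{4}$$

Let $K_j(\cdot|x_j)$ be the average of $P_i(\cdot|x)$ over $x_{-j}\sim q_{-j}$, so that $q_jK_j=\varphi$. Put $R(\cdot|x)=P_i(\cdot|x)-\sum_jK_j(\cdot|x_j)$. Then
$$\Delta=\sum_j(\pi_j-\hat\pi_j)K_j+(\pi-\hat\pi)R.\tag{5}$$
The last term vanishes for separable models. It plays the role of the Type A error of [Pfeffer, 2006].

To split the other terms, let $T_j$ denote conditioning a distribution for $X_j^-$ on $Z_{-i}$, with $X^-_{-j}$ known. Then $\hat\pi^{(j)}=T_jq_j$, and $\pi^{(j)}$ is $T_jp_j$ conditioned further on $W$. Hence $\pi_j-\hat\pi_j=B_1+B_2+B_3+B_4$, where
$$
\begin{aligned}
B_1&=E_\pi[\pi^{(j)}-T_jp_j], & B_2&=E_\pi[T_jp_j-T_jq_j-(p_j-q_j)],\\
B_3&=E_\pi[p_j-q_j], & B_4&=E_\pi[\hat\pi^{(j)}]-E_{\hat\pi}[\hat\pi^{(j)}].
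\end{aligned}
$$
We bound these in turn, recalling from Section 4.3 that $E\|p_j-q_j\|_{q_j}\le G$.

In the next two proofs we hold $\mathcal F^-$ and $X^-_{-j}$ fixed until the final averaging. We write $\xi$ for the value of $X_j^-$, $\ell(z|\xi)$ for the law of $Z_{-i}$, and $\ell(z)=\sum_\xi p_j(\xi)\ell(z|\xi)$.

**Lemma 4.6:** $E\|B_1\|\le E\|\pi^{(j)}-T_jp_j\|\le\kappa^3wc_{ij}/2$.

**Proof:** The first inequality is Jensen's. Let $V_{\xi,z}$ be the law of $W$ given $\xi$ and $Z_{-i}=z$, and let $V_z$ be its law given only $z$. The middle quantity equals $E\|V_{\xi,z}-V_z\|$. Indeed, both are the mean distance from the law of $(\xi,W)$ given $z$ to the product of its marginals.

Given $\xi$ and $z$, the factors $X_k$ with $k\ne i$ are independent, each with law $P_k$ conditioned on $z_k$. Couple them separately, and apply Lemma 4.3(i) and (iii) to each. For any $\xi,\xi'$ this gives
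$$\sum_z\ell(z|\xi)\|V_{\xi,z}-V_{\xi',z}\|\le\kappa wc_{ij}.\tag{6}$$
If $\kappa=2$, fix $\xi'$. The triangle inequality and convexity give
$$E\|V_{\xi,z}-V_z\|\le2E\|V_{\xi,z}-V_{\xi',z}\|\le4wc_{ij}.$$
If $\kappa=1$, the quantity to be bounded is
$$2p_j(0)p_j(1)\sum_z\frac{\ell(z|0)\ell(z|1)}{\ell(z)}\|V_{0,z}-V_{1,z}\|.$$
By (1) and (6) this is at most $wc_{ij}/2$. ∎

This term is what the probe learns about a parent of $i$ through that parent's other children. It is the source of the leading factor $L$.

**Lemma 4.7:** $E\|B_2\|\le3\zeta c_{ij}G$.

**Proof:** Put $u=p_j-q_j$. Bayes' rule gives, with pointwise multiplication in the first term,
$$\ell(z)\,(T_jp_j-T_jq_j-u)=\big(\ell(z|\cdot)-\ell(z)\big)u-\Big(\sum_\xi u(\xi)\ell(z|\xi)\Big)T_jq_j .$$
The laws $\ell(\cdot|\xi)$ are within $\zeta c_{ij}$ of one another. Summed over $z$, the norms of the two terms on the right are therefore at most $2\zeta c_{ij}\|u\|$ and $\zeta c_{ij}\|u\|$. Now average and use Jensen's inequality. ∎

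BK applies the correct likelihood to the parent, so this term is proportional to an error that was already present.

**Lemma 4.8:** $E\|B_3\|_{q_j}\le J+S(w+\zeta)\max_{l\ne j}c_{il}+2(w+\zeta)c_{ij}G$.

**Proof:** Let $\Gamma(\cdot|x)$ be the law of $W'$ given $X^-=x$. Changing one coordinate of $X_{-i}$ moves the law of $W'$ by at most $w+\zeta$. If $x_l$ is changed, the two versions of $X_{-i}$ can be coupled with at most $c_{il}$ expected disagreements. So the first differences of $\Gamma$ in $l$ have norm at most $(w+\zeta)c_{il}$.

Write $U(x_{-j})=p_j-q_j$. Then
$$E\big[\|B_3\|_{q_j}\bigm|\mathcal F^-\big]=\sum_\omega\Big\|\sum_x\mu^-(x)\Gamma(\omega|x)U(x_{-j})\Big\|_{q_j}.$$
Replace $x_j$ inside $\Gamma$ by a fixed value. This changes the sum by at most $2(w+\zeta)c_{ij}E_{\mu^-}\|U\|_{q_j}$, whose mean is at most $2(w+\zeta)c_{ij}G$.

The modified $\Gamma$ defines a probe $W''$ for $j$ at time $t-1$, with constant $(w+\zeta)\max_{l\ne j}c_{il}$. Since
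$$E[U\mid\mathcal F^-,W'']=P(X_j^-=\cdot\mid\mathcal F^-,W'')-q_j,$$
the induction hypothesis bounds the mean of the modified sum. ∎

This term carries both the old marginal error and the old dependence that BK has discarded. The latter is visible only through the probe and the sensors, which explains the factor $\zeta M$.

**Lemma 4.9:** *Let $D=(G+\kappa^3wc/2)/(1-N)$. Then $E\|B_4\|\le ND$ and $E\|(\pi-\hat\pi)R\|\le\nu D$.*

**Proof:** We use the comparison argument of Dobrushin [1970] and Föllmer [1982], in the Gibbs sampler form used by Rebeschini and van Handel [2014]. Let $b_j=E_\pi\|\pi^{(j)}-\hat\pi^{(j)}\|$. Lemma 4.6, together with Lemma 4.3(i) and (iii) applied to $T_j$, gives $E[b_j]\le\kappa^3wc/2+G$.

Given a coupling of $\pi$ and $\hat\pi$, choose a coordinate uniformly and resample it in both copies, using a maximal coupling of the two conditionals. This is an affine map of the compact convex set of couplings into itself, so it has a fixed point. Let $d_j$ be the probability of disagreement at $j$ under a fixed point. Stationarity and Lemma 4.5 give
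$$d_j\le b_j+\sum_{l\ne j}C_{jl}d_l.$$
Taking expectations and maximizing over $j$ shows that $E[d_j]\le D$.

The first claim follows from $\|B_4\|\le\sum_{l\ne j}C_{jl}d_l$. For the second, a first difference of $R$ in $j$ is a first difference of $P_i$ minus its average over the other coordinates. Changing those coordinates one at a time bounds its norm by $\sum_{l\ne j}\nu_{ijl}$. Hence $\|(\pi-\hat\pi)R\|\le\sum_jd_j\sum_{l\ne j}\nu_{ijl}$. ∎

**Proof of Theorem 4.1(c):** Apply Lemma 4.3(i) and (iv) to (5), and insert the four lemmas. This gives
$$E\|\Delta\|_\varphi\le\lambda J+(w+\zeta)(MS+2LG)+\tfrac12\kappa^4wL+3\kappa\zeta LG+\kappa Q\big(G+\tfrac12\kappa^3wc\big).$$
The coefficient of $w$ is $MS+2LG+\frac12\kappa^4(L+cQ)=S$. After adding the last term of (4), the remaining part is at most
$$\lambda J+\zeta MS+\kappa\big((5\zeta+\theta)L+Q\big)G=J.$$
This proves (3) at time $t$. ∎

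## 5 Tightness and limits

**Example 5.1:** Take five factors with values $\pm1$, initially independent and uniform. The factor $U$ is a fresh fair coin at each step. The others have conditional means
$$V_1,V_2:\ rU^-,\qquad Y:\ bV_2^-,\qquad X:\ bV_1^-+\eta V_1^-V_2^-,$$
with nonnegative parameters. The only sensor is $Z=\pm1$, with conditional mean $\zeta Y$.

At any time $t\ge2$, the pair $(X,Z)$ is independent of earlier observations, and
$$E[Z]=0,\qquad E[X]=\eta r^2,\qquad E[XZ]=\zeta b^2r^2.$$
So the true posterior mean of $X$ is $r^2(\eta+\zeta b^2Z)$. BK treats $V_1^-$ and $V_2^-$ as independent fair coins, and reports mean zero. Therefore
$$E[\delta_X]=\tfrac12r^2\max(\eta,\zeta b^2).$$

Choose $r=b=s/2$, $\eta=\epsilon/4$ and $\zeta=\theta/4$. The influences on $X$ are $b+\eta$ and $\eta$, we have $\nu=4\eta$, and the sensor has strength $4\zeta$. So the system belongs to the class of Corollary 4.2. Its error is at least $(\theta s^4+\epsilon s^2)/256$, which completes the proof of that corollary.

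Next take $\eta=0$ and $2r\le b$, with $\zeta>0$ fixed. Then $\lambda=b$, $L=r^2$, $M=b^2$ and $Q=0$, and the error is exactly $\zeta LM/2$. As $b\to0$ and $r/b\to0$, its ratio to $J$ tends to one. Thus $J$ cannot be multiplied by any constant less than one.

Finally, delete $X$ and $Y$ and observe $V_2$ exactly. FF reports a fair coin for $V_1$, so its error is $r^2/2=(1-\lambda)H$. The bound for FF is therefore asymptotically attained as well. In particular, projecting before conditioning incurs a second-order error in a separable model. ∎

Part (a) of the theorem needs no bound on the strength of the sensors. One might expect the same of BK, which is the more careful algorithm. The next example shows otherwise.

**Example 5.2:** Fix $0<s\le\frac14$. Let $p\to0$, with $\eta=p^{3/2}$ and $n=\lceil p^{-5/4}\rceil$, so that $np\to\infty$ and $n\eta\to0$. All factors take values in $\{0,1\}$. There is a fresh fair coin $B$, and a factor $X$ that equals 1 with probability $sB^-$.

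There are also $n$ copies of the following group. The factor $A$ is a fresh fair coin, and $U$ is a fresh coin that equals 1 with probability $p$. The remaining factors equal 1 with probabilities
$$V_1,V_2:\ sU^-,\qquad Y_k:\ s(V_k^-+A^-)\quad(k=1,2),\qquad Y_3:\ s(1-A^-)+\eta B^-.$$
The $Y_k$ are observed exactly. The coins start in their stated laws, and the other factors start at zero. The system is separable, and for small $p$ it has $\lambda\le2s$ and $L\le6s^2$.

At a time $t\ge2$, earlier observations say nothing about $B^-$, $A^-$ or the $V_k^-$, either in truth or under BK. Changing $B^-$ moves the law of the current observations by at most $n\eta$. So the true posterior probability of $X=1$ tends to $s/2$ in probability.

Given $B^-$, each group independently shows $(1,1,1)$ with probability at least $ps^5/2$. Some group therefore does so with probability tending to one. BK treats $V_1^-$ and $V_2^-$ as independent. It gives this pattern probability $p^2s^5/2$ when $B^-=0$, and at least $s^2\eta/2$ when $B^-=1$. Every other pattern has likelihood ratio at least $1-2\eta$. When the pattern occurs, BK's odds on $B^-=1$ are thus at least
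$$(1-2\eta)^np^{-1/2}s^{-3}\to\infty.$$
Its probability for $X=1$ tends to $s$, and so $E[\delta_X]\to s/2$. The error of BK is of first order, while that of FF is $O(s^2)$ by (a). ∎

**Example 5.3:** Theorem 6.1 of [Pfeffer, 2006] has a factor $1-\lambda_Z^2$ in its bounds. This factor is not valid when the observed variable is rarely true. Use the notation of that paper, and take $\gamma_X=1$ and $\gamma_Y=\frac12$. Let $X$ keep its value with probability $\frac34$, and let $P_Y^X(1|x)=x/10$ and $P_Y^Y(1|y)=y/10$. Let $Z$ report $Y$ with error probability $0.1$. Start with $X$ uniform and $Y=0$.

Then $L=M=1/40$ and $\lambda_Z=0.8$. The stated bound on the expected absolute posterior covariance is $H_0=(0.36/0.991)L/4$. The stated bound on $E[\delta_X]$ is $4\lambda_ZMH_0$.

At time 1 the prior covariance is $L/4$, and $P(Z=1)=0.12$. Conditioning on $z$ multiplies the covariance by $0.09/P(z)^2$. Its expected absolute value is thus
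$$\frac{0.09}{0.12\cdot0.88}\cdot\frac L4>2H_0.$$
At time 2, BK has the correct prior marginals, but its prior covariance is off by $M$ times the previous posterior covariance. Therefore $E[\delta_X]$ is $2\lambda_ZM$ times the quantity on the left above. Both stated bounds are exceeded. ∎

## 6 Conclusion

The accuracy that Pfeffer observed in small separable systems extends to systems of any size. For bounded sensor strength, the worst-case marginal error of BK is of fourth order in the influences when the model is separable. A departure $\epsilon$ from separability costs a further $\epsilon s^2$, and neither term can be improved.

Our bounds are in expectation, and they assume that each sensor reads a single factor. Unlike those of Rebeschini and van Handel, they do not improve for variables deep inside a large factor. We have not shown that the dependence on $1-\lambda$ is optimal, or that the conditions $M<1$ and $N<1$ are necessary. It would also be useful to learn whether $J$, which is computed from local quantities, is a good guide for choosing a factorization.

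## References

[Boyen and Koller, 1998] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

[Boyen and Koller, 1999] X. Boyen and D. Koller. Exploiting the architecture of dynamic systems. In *AAAI*, 1999.

[Dobrushin, 1970] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15, 1970.

[Föllmer, 1982] H. Föllmer. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 46, 1982.

[Frogner and Pfeffer, 2007] C. Frogner and A. Pfeffer. Discovering weakly-interacting factors in a complex stochastic process. In *NIPS*, 2007.

[González *et al.*, 2026] F. González, Ö. D. Akyildiz, D. Crisan, and J. Míguez. An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378.

[Marton, 1986] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

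[McDonald and Yüksel, 2020] C. McDonald and S. Yüksel. Exponential filter stability via Dobrushin's coefficient. arXiv:1910.08463.

[Murphy and Weiss, 2001] K. Murphy and Y. Weiss. The factored frontier algorithm for approximate inference in DBNs. In *UAI*, 2001.

[Pfeffer, 2001] A. Pfeffer. Sufficiency, separability and temporal probabilistic models. In *UAI*, 2001.

[Pfeffer, 2006] A. Pfeffer. Approximate separability for weak interaction in dynamic systems. In *UAI*, 2006. arXiv:1206.6846.

[Rebeschini and van Handel, 2014] P. Rebeschini and R. van Handel. Comparison theorems for Gibbs measures. *Journal of Statistical Physics*, 157, 2014.

[Rebeschini and van Handel, 2015] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25, 2015.

[Rimella and Whiteley, 2022] L. Rimella and N. Whiteley. Exploiting locality in high-dimensional factorial hidden Markov models. *Journal of Machine Learning Research*, 23, 2022.
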